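\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\Zp}{\boldsymbol{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VAR}{\operatorname{Var}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clR}{\mathcal{R}}
\newcommand{\clX}{\mathcal{X}}
\newcommand{\clY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Second-Order Pointwise Limits\\
of Compression with Side Information for Mixing Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
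The second-order pointwise limits of lossless compression with side
information were determined by Gavalakis and Kontoyiannis, by means of an
almost sure invariance principle for the conditional information density.
A short proof of that principle is given. Gordin's martingale decomposition
is squared, and the same decomposition is then applied to the result.
No blocking and no limit theorem for mixing sequences is used; the deepest
tool is the Skorokhod embedding. The proof applies to stationary
finite-alphabet pairs whose strong mixing coefficient and two Markov
approximation coefficients are $O(d^{-a})$ for some $a>4$, and it gives the
error $O(t^{1/2-\lambda})$ for every $\lambda<1/4$. The original theorem
assumes the exponents $336$, $48$ and $48$, and gives $\lambda<1/294$.
Under the weaker assumptions, the central limit theorem and the law of the
iterated logarithm are deduced for optimal description lengths and for
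conditional recurrence times.
\end{abstract}

\section{Introduction}

A source can often be described much more concisely when a correlated
sequence is known to both the encoder and the decoder \cite{cover}.
Let $(\Xp,\Yp)=\{(X_n,Y_n)\}$ be a stationary source-side information pair
with finite alphabets. The smallest achievable average rate for describing
$X_1^n=(X_1,\ldots,X_n)$ given $Y_1^n$ is, asymptotically, the
{\em conditional entropy rate},
$$h=H(\Xp|\Yp)=\lim_{n\to\infty}\frac1nH(X_1^n|Y_1^n),
\qquad\mbox{bits/symbol}.$$

Gavalakis and Kontoyiannis \cite{GK} described how the best description
lengths fluctuate around $nh$ along individual realisations, extending
results known without side information \cite{kieffer,K97,K98}. Under mixing
conditions they proved a central limit theorem (CLT) and a law of the
iterated logarithm (LIL), and showed that an idealised Lempel-Ziv scheme
attains both. All of these rest on one theorem \cite[Theorem~A.1]{GK}, an
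almost sure (a.s.) invariance principle: There is a standard Brownian
motion $\{B(t)\}$ such that,
\begin{equation}\label{eq:asip}
\log P(X_1^{\lfloor t\rfloor}|Y_1^{\lfloor t\rfloor})+th-\sigma B(t)
=O(t^{1/2-\lambda}),\qquad\mbox{a.s.},
\end{equation}
for every $\lambda<1/294$. Here $\sigma^2$ is the conditional varentropy
rate, assumed positive, and three mixing coefficients are required to be
$O(d^{-336})$, $O(d^{-48})$ and $O(d^{-48})$. The proof imports estimates
from Chapter~9 of the memoir of Philipp and Stout \cite{PS}, computes the
variance, and then invokes Theorem~7.1 of that memoir. Most of the work
lies in that theorem, whose proof combines blocking, martingale
approximation and the Skorokhod embedding.

Our purpose is to prove~(\ref{eq:asip}) directly. The proof has three
steps. First, up to a bounded error, $-\log P(X_1^n|Y_1^n)-nh$ is the sum
of a stationary sequence $\{\eta_k\}$, and Gordin's decomposition
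\cite{gordin} gives,
$$m_k+g_{k-1}=\eta_k+g_k,$$
with $\{m_k\}$ martingale differences and $\{g_k\}$ stationary. Second,
squaring both sides gives,
\begin{equation}\label{eq:square}
m_k^2=(\eta_k^2+2\eta_kg_k)-2g_{k-1}m_k+(g_k^2-g_{k-1}^2).
\end{equation}
The last term telescopes, the middle term is a martingale difference, and
the first, once centred, again admits Gordin's decomposition. This yields
both the variance formula and the estimate
$\sum_{k\leq n}m_k^2=n\sigma^2+o(n^{1/2+\epsilon})$. Third, by this
estimate the Skorokhod embedding places $\sum_{k\leq n}m_k$ on a Brownian
path at a time close to $n\sigma^2$. The argument only needs the three
coefficients to be $O(d^{-a})$ for some $a>4$, and it
gives~(\ref{eq:asip}) for every $\lambda<1/4$.

The plan of embedding Gordin's martingale is well established; see Shao and
Lu \cite{shao-lu}, Wu \cite{wu}, and Dedecker, Doukhan and Merlev\`ede
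\cite{DDM}. The last of these is closest to our setting. Its criteria
involve the conditional moments bounded in our Lemma~\ref{lem:decay}, so
that lemma and \cite[Corollary~2.1]{DDM} would offer another route
to~(\ref{eq:asip}). That route bounds the conditional second moments of the
partial sums, transfers the bounds to the martingale, and converts them to
an almost sure estimate. It is designed for greater generality and sharper
errors than we seek. Here, those three stages are replaced
by~(\ref{eq:square}) and a second use of a two-line lemma. The idea of
controlling sums of squares by a second decomposition is taken from
Korepanov, Kosloff and Melbourne \cite[Section~3]{KKM}. They work with
nonuniformly expanding maps and use the regularity of the martingale
differences. With~(\ref{eq:square}), which is a pathwise form of the usual
computation of the asymptotic variance, nothing beyond fourth moments need
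be proved about $m_k$ or $g_k$. For the information density without side
information, invariance principles were also obtained by Han \cite{han} for
hidden Markov models, and by Haydn \cite{haydn} for $\beta$-mixing measures.

The invariance principle is Theorem~\ref{t:asip}. Its complete proof is in
Appendix~\ref{app:asip}, which can be read as soon as the mixing assumption
in Section~\ref{s:second} has been stated. The rest of the paper derives
its consequences, under the same assumption and without using any result
of \cite{GK}. Section~\ref{s:pointwise} gives the CLT and the LIL for
codelengths, and Section~\ref{s:lz} treats idealised Lempel-Ziv coding.
The counting arguments in those two sections are condensed versions of
known ones \cite{barron,KV,K98,GK}.

\section{Pointwise Asymptotics}
\label{s:pointwise}

We first compare description lengths with the conditional information
density, and then read off their second-order behaviour.

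\subsection{Preliminaries}

Throughout, $\Xp$ and $\Yp$ take values in finite alphabets $\clX$ and
$\clY$, and $\Zp=\{Z_n\}$ denotes the pair process, $Z_n=(X_n,Y_n)$.
Stationary processes are extended to all $n\in\mathbb{Z}$. We write
$Z_i^j=(Z_i,\ldots,Z_j)$, `$\log$' for the logarithm to base~2, and
`$\log_e$' for the natural logarithm.

A {\em compressor with side information} of blocklength $n$ is a family of
one-to-one maps $f_n(\cdot|y_1^n):\clX^n\to\{0,1\}^*$, one for each
$y_1^n\in\clY^n$. The length of a binary string $s$ is $\ell(s)$. We list
$\{0,1\}^*$ as $\emptyset,0,1,00,01,\ldots$, so that the $i$th string has
length $\lfloor\log i\rfloor$. The {\em optimal compressor} $f_n^*$ gives
the $i$th string to the $i$th most likely value of $X_1^n$ given
$Y_1^n=y_1^n$, with ties broken arbitrarily.

\subsection{Codelengths and the conditional information density}

\begin{definition}[Conditional information density]
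For $n\geq1$, let $I_n=-\log P(X_1^n|Y_1^n)$, and let $I_0=0$.
\end{definition}

We will use the following consequence of Markov's inequality and the
Borel-Cantelli lemma:
\begin{equation}\label{eq:BC}
V_n\geq0\;\mbox{ and }\;\E V_n=O(n)\quad\Longrightarrow\quad
V_n\leq n^3,\quad\mbox{eventually a.s.}
\end{equation}

\begin{theorem}\label{t:approx}
For an arbitrary source-side information pair $(\Xp,\Yp)$:
\begin{enumerate}
\item[$(a)$] Every sequence of compressors $\{f_n\}$ satisfies
$\ell(f_n(X_1^n|Y_1^n))\geq I_n-3\log n-1$, eventually a.s.
\item[$(b)$] The optimal compressors satisfy
$\ell(f_n^*(X_1^n|Y_1^n))\leq I_n$, a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N(x,y)$ be the position of $f_n(x|y)$ in the list of binary strings.
For fixed $y\in\clY^n$ these are $|\clX|^n$ distinct positive integers, so,
$$\E\Big[\frac{2^{I_n}}{N(X_1^n,Y_1^n)}\Big]
\leq\sum_{y\in\clY^n}P(y)\sum_{x\in\clX^n}\frac{1}{N(x,y)}
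\leq1+n\log_e|\clX|,$$
and~(\ref{eq:BC}) gives~$(a)$. For $f_n^*$ we have $N(x,y)P(x|y)\leq1$,
which gives~$(b)$.
\end{proof}

\subsection{Second-order asymptotics}
\label{s:second}

The mixing coefficients are those of \cite{GK}.

\begin{definition}
For a stationary pair $\Zp=(\Xp,\Yp)$, let $\clF_i^j=\sigma(Z_i^j)$ and,
for $d\geq1$,
\begin{align*}
\alpha(d)&=\sup\big\{|\PP(A\cap A')-\PP(A)\PP(A')|\;;\;
A\in\clF_{-\infty}^0,\ A'\in\clF_d^\infty\big\},\\
\gamma^{(\Zp)}(d)&=\max_z\,\E\big|\log\PP(Z_0=z|Z_{-\infty}^{-1})
-\log\PP(Z_0=z|Z_{-d}^{-1})\big|,
\end{align*}
where $|\log0-\log0|=0$. Define $\gamma^{(\Yp)}(d)$ in the same way, with
$\Yp$ in place of $\Zp$.
\end{definition}

\noindent
{\bf Assumption~(M$'$). }
The pair $(\Xp,\Yp)$ is stationary and, for some $a>4$,
$$\alpha(d)+\gamma^{(\Zp)}(d)+\gamma^{(\Yp)}(d)=O(d^{-a}).$$

Assumption~(M) of \cite{GK} has three alternatives, and each
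implies~(M$'$). One asks for the exponents $336$, $48$ and $48$. The other
two are classes of Markov chains, for which all three coefficients decay
exponentially; the standard argument is recalled in
Appendix~\ref{app:markov}.

Under~(M$'$), Theorem~\ref{t:asip}~$(a)$ shows that the
{\em conditional varentropy rate},
$$\sigma^2=\sigma^2(\Xp|\Yp)=\lim_{n\to\infty}\frac1n\VAR(I_n),$$
exists and is finite.

\begin{theorem}[CLT and LIL for codelengths]\label{t:code}
Suppose $(\Xp,\Yp)$ satisfies~{\em (M$'$)}, and let
$\zeta_n=[I_n-H(X_1^n|Y_1^n)]/\sqrt n$. Then $\zeta_n\to N(0,\sigma^2)$ in
distribution, and:
\begin{enumerate}
\item[$(a)$] For every sequence of compressors $\{f_n\}$, with probability~1,
\begin{align*}
\liminf_{n\to\infty}\Big[
\frac{\ell(f_n(X_1^n|Y_1^n))-H(X_1^n|Y_1^n)}{\sqrt n}-\zeta_n\Big]&\geq0,\\
\limsup_{n\to\infty}
\frac{\ell(f_n(X_1^n|Y_1^n))-H(X_1^n|Y_1^n)}{\sqrt{2n\log_e\log_en}}
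&\geq\sigma,\\
\liminf_{n\to\infty}
\frac{\ell(f_n(X_1^n|Y_1^n))-H(X_1^n|Y_1^n)}{\sqrt{2n\log_e\log_en}}
&\geq-\sigma.
\end{align*}
\item[$(b)$] For $\{f_n^*\}$, all three hold with equality.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\log n=o(\sqrt n)$, this follows from Theorem~\ref{t:approx} and
Theorem~\ref{t:density} below.
\end{proof}

\subsection{Limit theorems for the conditional information density}

\begin{theorem}[CLT and LIL for the conditional information density]
\label{t:density}
Suppose $(\Xp,\Yp)$ satisfies~{\em (M$'$)}. Then
$\zeta_n\to N(0,\sigma^2)$ in distribution and, with probability~1, the
upper and lower limits of $\zeta_n/\sqrt{2\log_e\log_en}$ are $\sigma$ and
$-\sigma$.
\end{theorem}

\begin{proof}
Both claims depend only on the law of $(\Xp,\Yp)$. On the probability space
of Theorem~\ref{t:asip} we have $\zeta_n=-\sigma B(n)/\sqrt n+o(1)$, a.s.
Now $B(n)/\sqrt n$ is standard normal, and $\{B(n)\}$ obeys the classical
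LIL.
\end{proof}

\section{Idealised LZ Compression}
\label{s:lz}

Suppose that $(\Xp,\Yp)$ is stationary, and that the encoder and decoder
share the past $Z_{-\infty}^0$ as well as $Y_1^n$. In the scheme studied in
\cite{GK}, the encoder goes back through the earlier occurrences of $Y_1^n$
until she finds one accompanied by $X_1^n$, and reports how many she has
examined. The ideal description length is the logarithm of this number.

\begin{definition}[Conditional recurrence time]
Let $r_n$ be the least $r\geq1$ with $Z_{1-r}^{n-r}=Z_1^n$, and let,
$$\clR_n=\#\big\{1\leq j\leq r_n\;;\;Y_{1-j}^{n-j}=Y_1^n\big\}.$$
If there is no such $r$, an event of probability zero by Poincar\'e's
recurrence theorem, let $\clR_n=\infty$.
\end{definition}

The following approximation is proved in Appendix~\ref{app:rec}.

\begin{theorem}\label{t:rec}
If $(\Xp,\Yp)$ satisfies~{\em (M$'$)}, then $\log\clR_n=I_n+O(\log n)$, a.s.
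\end{theorem}

Together with Theorems~\ref{t:density} and~\ref{t:asip}, and the symmetry
of Brownian motion, it shows that the scheme is second-order optimal.

\begin{corollary}[Invariance principle, CLT and LIL for recurrence times]
Suppose $(\Xp,\Yp)$ satisfies~{\em (M$'$)}. Then it can be realised jointly
with a standard Brownian motion $\{B(t)\}$ so that, for every $\lambda<1/4$,
$$\log\clR_{\lfloor t\rfloor}-\lfloor t\rfloor h-\sigma B(t)
=O(t^{1/2-\lambda}),\qquad\mbox{a.s.}$$
Moreover, Theorem~\ref{t:density} holds with $\log\clR_n$ in place of $I_n$
in the definition of $\zeta_n$.
\end{corollary}

\appendix

\section{Proof of the Invariance Principle}
\label{app:asip}

Write $\E_j=\E(\,\cdot\,|\clF_{-\infty}^j)$ and, for $0\leq d\leq\infty$,
$$\eta_k^{(d)}=-\log P(Z_k|Z_{k-d}^{k-1})+\log P(Y_k|Y_{k-d}^{k-1})-h,
\qquad\eta_k=\eta_k^{(\infty)}.$$
Since $h$ is the difference between the entropy rates of $\Zp$ and $\Yp$,
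we have $\E\eta_k=0$. By the chain rule,
\begin{equation}\label{eq:chain}
I_n-nh=\sum_{k=1}^n\eta_k^{(k-1)}.
\end{equation}

\begin{theorem}\label{t:asip}
Suppose $(\Xp,\Yp)$ satisfies~{\em (M$'$)}, and let
$S(t)=-I_{\lfloor t\rfloor}+th$, $t\geq0$.
\begin{enumerate}
\item[$(a)$] The series,
\begin{equation}\label{eq:sigma}
\sigma^2=\E(\eta_0^2)+2\sum_{k=1}^\infty\E(\eta_0\eta_k),
\end{equation}
converges absolutely, $\VAR(I_n)/n\to\sigma^2$, and
$H(X_1^n|Y_1^n)=nh+O(1)$.
\item[$(b)$] The pair $(\Xp,\Yp)$ can be realised on a probability space
carrying a standard Brownian motion $\{B(t)\}$ such that, for every
$\lambda<1/4$, as $t\to\infty$,
$$S(t)-\sigma B(t)=O(t^{1/2-\lambda}),\qquad\mbox{a.s.}$$
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~A.1]{GK}.\footnote{The series displayed in the
statement of that theorem omits the terms $\log P(Y_k|Y_{-\infty}^{k-1})$.
This is a misprint: The proof there uses~(\ref{eq:sigma}).}
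We use three textbook facts. Here and below, $\epsilon>0$ is arbitrary.

\begin{enumerate}
\item[(F1)] {\em Covariance inequality} \cite[Theorem~A.5]{HH}. If $U$ is
$\clF_{-\infty}^j$-measurable and $V$ is $\clF_{j+d}^\infty$-measurable,
both bounded, then
$|\mathrm{Cov}(U,V)|\leq4\|U\|_\infty\|V\|_\infty\alpha(d)$.

\item[(F2)] {\em Growth bounds.} A sequence bounded in $L^p$ is
$o(n^{1/p+\epsilon})$ a.s., by the Borel-Cantelli lemma. If $\{D_k\}$ are
martingale differences bounded in $L^2$, then
$\sum_{k\leq n}D_k=o(n^{1/2+\epsilon})$ a.s., by Kronecker's lemma and the
convergence of the $L^2$-bounded martingale $\sum_kk^{-1/2-\epsilon}D_k$.

\item[(F3)] {\em Skorokhod embedding} \cite[Theorem~A.1]{HH}. A zero-mean
martingale $M_n=m_1+\cdots+m_n$ with finite fourth moments can be realised
as $M_n=W(\tau_1+\cdots+\tau_n)$, where $W$ is a standard Brownian motion
and $\tau_k\geq0$. The pairs $(m_k,\tau_k)$ are adapted to a filtration
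$\{\clG_k\}$ for which $\E(\tau_k-m_k^2|\clG_{k-1})=0$, and
$\E(\tau_k^2)\leq C\E(m_k^4)$ with an absolute constant $C$.
\end{enumerate}

The mixing assumption enters only through the next lemma. Let,
$$\Delta_{jk}=\E_0(\eta_j\eta_k)-\E(\eta_j\eta_k),\qquad1\leq j\leq k.$$

\begin{lemma}\label{lem:decay}
Under~{\em (M$'$)}, $\eta_0\in L^4$, and there is a $c>1$ such that,
uniformly in $1\leq j\leq k$,
$$\|\eta_k-\eta_k^{(k-1)}\|_4=O(k^{-c}),\qquad
\|\E_0\eta_k\|_4=O(k^{-c}),\qquad\|\Delta_{jk}\|_2=O(k^{-2c}).$$
\end{lemma}

\begin{proof}
Call a family of random variables {\em tame} if it is bounded in $L^r$ for
every $r<\infty$. Sums, products and conditional expectations of tame
families are tame. For any $\sigma$-algebra $\mathcal{A}$,
$$\PP\big[-\log P(Z_k|\mathcal{A})>t\big]
=\E\sum_zP(z|\mathcal{A})\ind\{P(z|\mathcal{A})<2^{-t}\}
\leq|\clX||\clY|2^{-t},$$
and likewise for $Y_k$. Hence the $\eta_k^{(d)}$, $0\leq d\leq\infty$, form
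a tame family.

For tame families $U,V$, indexed by $d\geq1$ and possibly by time indices,
write $U\simeq V$ if $\E|U-V|=O(d^{-b})$ for every $b<a$, uniformly in the
time indices. This relation is transitive and is preserved by conditional
expectations. It is also preserved under multiplication by a tame family
$\xi$, by H\"older's inequality with $\theta<1$ close to~$1$:
$$\E|(U-V)\xi|\leq\big(\E|U-V|\big)^\theta
\big(\E\big[|U-V|\,|\xi|^{1/(1-\theta)}\big]\big)^{1-\theta}.$$
Taking $\xi=|U-V|^{p-1}$ shows that $U\simeq V$ implies
$\|U-V\|_p=O(d^{-b/p})$ for all $b<a$ and $p\geq1$. We fix $c\in(1,a/4)$
and use this with $b=4c$ and $p=2,4$.

In this notation, assumption~(M$'$) gives two rules:
\begin{equation}\label{eq:rules}
\eta_k\simeq\eta_k^{(d)},\qquad\mbox{and}\qquad
\E_jV\simeq\E V\quad\mbox{for tame, $\clF_{j+d}^\infty$-measurable $V$}.
\end{equation}
The first holds because $\E|\eta_k-\eta_k^{(d)}|\leq
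|\clX||\clY|\gamma^{(\Zp)}(d)+|\clY|\gamma^{(\Yp)}(d)$. For the second, let
$V'=V\ind\{|V|\leq d^\epsilon\}$. By tameness, $\E|V-V'|$ decays faster than
every power of $d$, while~(F1), applied to $V'$ and the sign of
$\E_jV'-\E V'$, gives $\E|\E_jV'-\E V'|\leq4d^\epsilon\alpha(d)$.

The first rule with $d=k-1$ gives the first bound. For the other two, let
$k\geq4$ and $d=\lfloor k/4\rfloor$. If $0\leq j\leq k-2d$, then
$\eta_k^{(d)}$ is $\clF_{j+d}^\infty$-measurable, so by~(\ref{eq:rules}),
$$\E_j\eta_k\simeq\E_j\eta_k^{(d)}\simeq\E\eta_k^{(d)}\simeq\E\eta_k=0.$$
The case $j=0$ gives the second bound. For $1\leq j\leq k-2d$ it follows
that $\E_0(\eta_j\eta_k)=\E_0(\eta_j\E_j\eta_k)\simeq0$, and hence
$\Delta_{jk}\simeq0$. If instead $k-2d<j\leq k$, then $j>2d$, so
$V=\eta_j^{(d)}\eta_k^{(d)}$ is $\clF_d^\infty$-measurable and,
$$\E_0(\eta_j\eta_k)\simeq\E_0V\simeq\E V\simeq\E(\eta_j\eta_k).$$
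Thus $\Delta_{jk}\simeq0$ in both cases, which gives the third bound.
\end{proof}

\begin{lemma}[Gordin's decomposition \cite{gordin}]\label{lem:gordin}
Let $\Zp$ be stationary and $p\geq1$. Suppose $u_k=u(Z_{-\infty}^k)\in L^p$
and $\sum_{k\geq1}\|\E_0u_k\|_p<\infty$. Then,
$$g_k=\sum_{i>k}\E_ku_i\qquad\mbox{and}\qquad m_k=u_k+g_k-g_{k-1},$$
are also fixed $L^p$ functions of $Z_{-\infty}^k$, and $\E_{k-1}m_k=0$.
\end{lemma}

\begin{proof}
The series converges in $L^p$ since $\|\E_ku_i\|_p=\|\E_0u_{i-k}\|_p$, and
$\E_{k-1}(u_k+g_k)=\sum_{i\geq k}\E_{k-1}u_i=g_{k-1}$.
\end{proof}

By Lemma~\ref{lem:decay}, this applies to $u_k=\eta_k$ with $p=4$. From now
on $g_k$ and $m_k$ refer to that choice. Also,
$|\E(\eta_0\eta_k)|\leq\|\eta_0\|_4\|\E_0\eta_k\|_4$, so the
series~(\ref{eq:sigma}) converges absolutely.

\begin{lemma}\label{lem:square}
Under~{\em (M$'$)}, $\E(m_k^2)=\sigma^2$ and
$\sum_{k=1}^nm_k^2=n\sigma^2+o(n^{1/2+\epsilon})$, a.s.
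\end{lemma}

\begin{proof}
Let $v_j=\eta_j^2+2\eta_jg_j-\sigma^2$. Since
$\eta_jg_j=\sum_{k>j}\E_j(\eta_j\eta_k)$ in $L^2$, we have
$\E_0v_j=\Delta_{jj}+2\sum_{k>j}\Delta_{jk}$ for $j\geq1$. By
Lemma~\ref{lem:decay},
$$\sum_{j\geq1}\|\E_0v_j\|_2\leq2\sum_{k\geq1}\sum_{j=1}^k\|\Delta_{jk}\|_2
=\sum_{k\geq1}O(k^{1-2c})<\infty.$$
So Lemma~\ref{lem:gordin} applies again, with $p=2$, and gives
$v_k=m_k'-g_k'+g_{k-1}'$. Squaring the identity $m_k+g_{k-1}=\eta_k+g_k$
and substituting,
$$m_k^2-\sigma^2=\big(m_k'-2g_{k-1}m_k\big)
+\big(g_k^2-g_k'\big)-\big(g_{k-1}^2-g_{k-1}'\big).$$
Each bracket is stationary and in $L^2$. The first is a martingale
difference, and the other two telescope. Taking expectations gives the
first claim. Summing over $k$ and using~(F2) gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:asip}]
Let $M_n=m_1+\cdots+m_n$. By~(\ref{eq:chain}),
\begin{equation}\label{eq:decomp}
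I_n-nh=M_n+\rho_n,\qquad\mbox{where}\quad
\rho_n=g_0-g_n+\sum_{k=1}^n\big(\eta_k^{(k-1)}-\eta_k\big),
\end{equation}
and $\{\rho_n\}$ is bounded in $L^4$ by Lemma~\ref{lem:decay}. Since $M_n$
has mean zero and variance $n\sigma^2$, this proves~$(a)$.

For~$(b)$, use~(F3) to realise $M_n$ as $W(T_n)$, with
$T_n=\tau_1+\cdots+\tau_n$. Enlarge that space by drawing $(\Xp,\Yp)$ from
its regular conditional distribution given the sequence $\{M_n\}$, so
that~(\ref{eq:decomp}) continues to hold. The martingale differences
$\tau_k-m_k^2$ are bounded in $L^2$. Therefore, by~(F2) and
Lemma~\ref{lem:square},
$$T_n=\sum_{k=1}^n(\tau_k-m_k^2)+\sum_{k=1}^nm_k^2
=n\sigma^2+o(n^{1/2+\epsilon}),\qquad\mbox{a.s.}$$
So, almost surely, for all large $t$ and $n=\lfloor t\rfloor$, both $T_n$
and $\sigma^2t$ lie in the interval
$J_n=\{s\geq0\;;\;|s-n\sigma^2|\leq n^{1/2+\epsilon}\}$. By the reflection
principle, the oscillation of $W$ over $J_n$ exceeds $n^{1/4+\epsilon}$ with
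probability at most $4\exp(-n^\epsilon/16)$, which is summable. The
Borel-Cantelli lemma, and~(F2) applied to $\{\rho_n\}$, now give,
$$S(t)+W(\sigma^2t)=W(\sigma^2t)-W(T_n)-\rho_n+(t-n)h
=O(t^{1/4+\epsilon}),\qquad\mbox{a.s.}$$
Take $B(t)=-W(\sigma^2t)/\sigma$ if $\sigma>0$, and $B=W$ if $\sigma=0$.
The construction does not depend on $\epsilon$, so~$(b)$ follows.
\end{proof}

\section{Proof of the Recurrence Time Approximation}
\label{app:rec}

The upper bound below uses one half of the conditional Kac theorem of
\cite{jacob}, which we prove directly. The lower bound is the counting
argument of \cite{K98,GK}, written as a single expectation.

\begin{proof}[Proof of Theorem~\ref{t:rec}]
Fix $x\in\clX^n$ and $y\in\clY^n$. Let $G_i=\{Y_{i+1}^{i+n}=y\}$ and
$A_i=G_i\cap\{X_{i+1}^{i+n}=x\}$. On $A_0$, an index $j\geq1$ is counted by
$\clR_n$ exactly when $G_{-j}$ occurs and none of $A_{-j+1},\ldots,A_{-1}$
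does. Shifting time by $j$,
$$\E[\clR_n\ind_{A_0}]=\sum_{j\geq1}
\PP(G_0\cap A_1^c\cap\cdots\cap A_{j-1}^c\cap A_j)\leq\PP(G_0)=P(y),$$
because these events are disjoint. Multiplying by $P(x|y)$ and summing over
$(x,y)$ gives $\E[\clR_n2^{-I_n}]\leq1$. By~(\ref{eq:BC}),
$\log\clR_n\leq I_n+3\log n$, eventually a.s.

For the lower bound, let,
$$\tilde I_n=nh+\sum_{k=1}^n\eta_k
=\log\frac{P(Y_1^n|Y_{-\infty}^0)}{P(Z_1^n|Z_{-\infty}^0)}.$$
Fix the past $Z_{-\infty}^0$, and write $\clR_n(x,y)$ for the value of
$\clR_n$ when $(X_1^n,Y_1^n)=(x,y)$. Given $y$, a finite value of $\clR_n$
determines $r_n$, and then the relations $X_i=X_{i-r_n}$, $i=1,\ldots,n$,
determine $x$ one symbol at a time. So the finite values of
$\clR_n(\cdot,y)$ are distinct and,
$$\E_0\Big[\frac{2^{\tilde I_n}}{\clR_n}\Big]
\leq\sum_{y\in\clY^n}P(y|Y_{-\infty}^0)\sum_{x\in\clX^n}\frac1{\clR_n(x,y)}
\leq1+n\log_e|\clX|.$$
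By~(\ref{eq:BC}), $\log\clR_n\geq\tilde I_n-3\log n$, eventually a.s.
Finally, $|\tilde I_n-I_n|\leq\sum_{k\geq1}|\eta_k-\eta_k^{(k-1)}|$, which
is a.s.\ finite by Lemma~\ref{lem:decay}.
\end{proof}

\section{Mixing Coefficients of Markov Pairs}
\label{app:markov}

We check that the two classes of stationary Markov pairs considered in
\cite{GK} satisfy~(M$'$). In the first, $\Zp$ and $\Yp$ are both irreducible
and aperiodic chains of order $k$. Then $\alpha(d)$ decays exponentially,
by geometric convergence to equilibrium, and
$\gamma^{(\Zp)}(d)=\gamma^{(\Yp)}(d)=0$ for $d\geq k$.

In the second, $\Zp$ is a chain with transition probabilities
$q(z,z')\geq\delta>0$, and only $\gamma^{(\Yp)}$ needs attention. We use
Doeblin's contraction argument. Let $N\geq d$ and condition on
$Y_{-N}^{-1}=y_{-N}^{-1}$. Then $Z_{-d},\ldots,Z_0$ is an inhomogeneous
Markov chain, whose transition probabilities into time $i$ are,
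$$\frac{q(z,z')w_i(z')}{\sum_{z''}q(z,z'')w_i(z'')}
\geq\delta\,\frac{w_i(z')}{\sum_{z''}w_i(z'')},$$
where $w_i(z')=\PP(Y_i^{-1}=y_i^{-1}|Z_i=z')$ for $-d<i<0$, and $w_0=1$.
Only the initial law depends on $N$, and each step contracts total variation
distance by a factor $1-\delta$. Hence $P(y_0|y_{-N}^{-1})$ and
$P(y_0|y_{-d}^{-1})$ differ by at most $(1-\delta)^d$. Both are at least
$\delta$, so letting $N\to\infty$ gives
$\gamma^{(\Yp)}(d)\leq(1-\delta)^d/(\delta\log_e2)$.

\end{document}
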